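# A Short Proof of Matching Map Recovery by the Least Sum of Logarithms in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of $n$ and $m$ feature-vectors, both containing outliers, are observed in isotropic Gaussian noise of constant level within each set. Galstyan and Minasyan showed that, under a separation condition, the least sum of logarithms (LSL) makes no wrong match if it is asked for no more pairs than there are inliers. We give a self-contained proof consisting of one Gaussian integral, one union bound and one exchange of pairs. It yields their threshold, with the same constants, for $m\le 4n$, which includes the case $m=n$ underlying their proof. For arbitrary $m$, it yields that threshold with $nm$ in place of $n^2$, and we show that some dependence on $m$ is necessary. The same argument recovers the number of inliers when the noise level is known.

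*Key Words:* Vector Matching, Outliers, Separation Rate, Chernoff Bound

*Mathematics Subject Classification 2010:* 62H99

## 1 Introduction

Recovering the correspondence between two noisy sets of vectors is a basic task in computer vision and text analysis. Collier and Dalalyan [2] found its minimax separation rate in the absence of outliers, and showed that both the LSL and the least sum of squares (LSS) attain it under homoscedastic noise. Outliers in one set were treated in [4]. For outliers in both sets, the LSS was analyzed in [6] and the LSL in [3].

The proofs in [3, 6], in the manner of [2], split each squared distance into a signal, a linear noise term and a quadratic noise term. They bound the maxima of the two noise terms by separate concentration inequalities and recombine the bounds. The proof in [3] then estimates differences of sums of logarithms, and it uses two more lemmas to find the number of inliers.

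The purpose of this note is to prove the main result of [3], its Theorem 1, without these steps. We work with the distances themselves. Each normalized distance has Gaussian tails around its root mean square, and a single computation gives both tails in all dimensions. It follows at once that one radius separates the true pairs from the false ones. After that, we use only the fact that the logarithm is increasing. Theorem 2 of [3] follows in a few more lines.

The gap between true and false pairs, and the exchange of false pairs for true ones, are already present in the proof of Lemma 1 of [3], which adapts Lemma 1 of [6]. Our tail bound is a form of the classical Chernoff bound for the $\chi^2$ distribution; compare [5, Lemma 1] and, for the noncentral case, [1, Lemma 8.1]. We claim no novelty for these ingredients. The contribution is the shorter argument, which invokes none of the cited results.

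Two statements of [3] need correction. The separation threshold must depend on $m$ when $m$ is very large, and the rule for the number of inliers contains a misprint. These points are explained in Remarks 1 and 2.

## 2 Model and notation

Let $[n]=\{1,\dots,n\}$. The observations are
$$
X_i=\theta_i+\sigma\xi_i,\qquad X_j^{\#}=\theta_j^{\#}+\sigma^{\#}\xi_j^{\#},\qquad i\in[n],\ j\in[m],
$$
where $\theta_i,\theta_j^\#\in\mathbb R^d$ are deterministic, $\sigma,\sigma^\#>0$, and all $\xi_i,\xi_j^\#$ are independent $\mathcal N(0,\mathbf I_d)$ vectors. There are a set $S^*\subset[n]$ of size $k^*$ and an injection $\pi^*:S^*\to[m]$ with $\theta_i=\theta^\#_{\pi^*(i)}$ for $i\in S^*$.

We call the $k^*$ pairs $(i,\pi^*(i))$ *true*, and all other pairs in $[n]\times[m]$ *false*. Put $\sigma_0^2=\sigma^2+\sigma^{\#2}$ and
$$
\kappa_{i,j}=\frac{\|\theta_i-\theta_j^\#\|_2}{\sigma_0},\qquad \bar\kappa_{\rm all}=\min_{(i,j)\text{ false}}\kappa_{i,j}.
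$$

Let $\mathcal P_k$ be the set of injections from $k$-element subsets of $[n]$ into $[m]$. We identify a map $\pi$ with its set of pairs $(i,\pi(i))$. Thus $\pi\subset\pi^*$ means that the support of $\pi$ lies in $S^*$ and that $\pi$ agrees with $\pi^*$ there. The *cost* of a pair is $c_{ij}=\log\|X_i-X_j^\#\|_2^2$, which is almost surely finite. For $0\le k\le n\wedge m$, the LSL estimator and its cost are
$$
\widehat\pi_k\in\arg\min_{\pi\in\mathcal P_k}\sum_{(i,j)\in\pi}c_{ij},\qquad
\widehat\Phi(k)=\min_{\pi\in\mathcal P_k}\sum_{(i,j)\in\pi}c_{ij}.
$$

Fix $\alpha\in(0,1)$. We call $\lambda>0$ *admissible* if
$$
\lambda^2\ge 8\sqrt{2d\ell}+8\ell,\qquad\text{where }\ \ell=\log(nm/\alpha).\tag{1}
$$
The thresholds in [3, 6] have the form
$$
\lambda=4\big((dL)^{1/4}\vee(8L)^{1/2}\big).\tag{2}
$$
Such a $\lambda$ is admissible whenever $L\ge\ell$, since then $8\sqrt{2d\ell}+8\ell\le\lambda^2/\sqrt2+\lambda^2/16\le\lambda^2$. In particular:

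- the threshold $\lambda_{n,d,\alpha}$ of [3], given by $L=\log(4n^2/\alpha)$, is admissible if $m\le4n$;
- the threshold $\lambda_{n,m,d,\alpha}$ of [6], given by $L=\log(4nm/\alpha)$, is admissible for all $n$ and $m$.

## 3 Accuracy of LSL when $k\le k^*$

The main result is the following.

**Theorem 1.** *Let $\lambda$ be admissible; for instance, $\lambda=\lambda_{n,d,\alpha}$ if $m\le 4n$, or $\lambda=\lambda_{n,m,d,\alpha}$ for any $m$. If $\bar\kappa_{\rm all}\ge\lambda$, then*
$$
\mathbf P\big(\widehat\pi_k\subset\pi^*\ \text{ for all }k\le k^*\big)\ge1-\alpha .
$$

The proof needs one tail bound.

**Lemma 1.** *Let $Z\sim\mathcal N(v,\mathbf I_d)$, $\rho=(d+\|v\|_2^2)^{1/2}$ and $r>0$. Let $A$ be the event $\{\|Z\|_2\ge r\}$ if $r\ge\rho$, and $\{\|Z\|_2\le r\}$ if $r<\rho$. Then $\mathbf P(A)\le e^{-(r-\rho)^2/2}$.*

**Proof.** Put $a=\rho/r$. Completing the square in the Gaussian integral and using $1/a\le e^{1/a-1}$, we get
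$$
\mathbf E\,e^{(1-a)\|Z\|_2^2/2}=a^{-d/2}\,e^{(1/a-1)\|v\|_2^2/2}\le e^{(1/a-1)\rho^2/2}.
$$
In both cases, $(1-a)\|Z\|_2^2\ge(1-a)r^2$ on $A$. Markov's inequality therefore gives
$$
\mathbf P(A)\le e^{(1/a-1)\rho^2/2-(1-a)r^2/2}=e^{-(r-\rho)^2/2}.\qquad\square
$$

**Proof of Theorem 1.** Let $\rho(x)=\sqrt{d+x^2}$ and $r=\rho(\lambda/2)$. Since $\rho$ is convex,
$$
\rho(\lambda)-r\ \ge\ r-\rho(0)\ \ge\ \sqrt{2\ell},
$$
where the last inequality is (1) rewritten as $d+\lambda^2/4\ge(\sqrt d+\sqrt{2\ell})^2$.

The vector $Z_{ij}=(X_i-X_j^\#)/\sigma_0$ is Gaussian with covariance $\mathbf I_d$, and its mean has norm $\kappa_{i,j}$. This norm is $0$ for a true pair and at least $\lambda$ for a false one. By Lemma 1, each of the $nm$ inequalities in the event
$$
\Omega=\big\{\|Z_{ij}\|_2<r\text{ for all true pairs},\ \ \|Z_{ij}\|_2>r\text{ for all false pairs}\big\}
$$
fails with probability at most $e^{-\ell}=\alpha/(nm)$. Hence $\mathbf P(\Omega)\ge1-\alpha$.

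On $\Omega$, every true pair costs less than every false pair. Suppose that $k\le k^*$ and that $\pi\in\mathcal P_k$ contains $s\ge1$ false pairs. Then $k^*-(k-s)\ge s$ true pairs lie outside $\pi$. Replace all the false pairs of $\pi$ by $s$ of these. The result is a subset of $\pi^*$ of size $k$, so it belongs to $\mathcal P_k$, and it costs strictly less than $\pi$. Thus no minimizer contains a false pair. $\square$

**Remark 1.** Theorem 1 of [3] is printed with the threshold $\lambda_{n,d,\alpha}$ and no condition on $m$. Its proof relies on Lemma 2 of [6], which is stated there under the convention $m=n$.

No threshold independent of $m$ can work. To see this, fix $n$, $d$, $\sigma$, $\sigma^\#$, $\lambda>0$ and a unit vector $u$. Take $k^*=1$, $\theta_1=\theta_1^\#=0$, and $\theta_i=-\lambda\sigma_0u$, $\theta_j^\#=\lambda\sigma_0u$ for $i,j\ge2$. Then $\bar\kappa_{\rm all}=\lambda$ for every $m\ge2$. The vectors $X_j^\#$, $j\ge2$, are i.i.d. with a positive density and are independent of $X_1$. Hence $\min_{2\le j\le m}\|X_1-X_j^\#\|_2\to0$ almost surely as $m\to\infty$, while $\|X_1-X_1^\#\|_2>0$ does not change. So $\widehat\pi_1$ selects a false pair with probability tending to one.

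## 4 Estimating the number of inliers

Suppose now that $\sigma_0$ is known and $k^*$ is not. Set $T=\log\big(\sigma_0^2(d+\lambda^2/4)\big)$ and
$$
\widehat k=1+\max\big\{0\le k<n\wedge m:\ \widehat\Phi(k+1)-\widehat\Phi(k)\le T\big\},
$$
with the conventions $\widehat\Phi(0)=0$ and $\max\varnothing=-1$.

**Theorem 2.** *If $\lambda$ is admissible and $\bar\kappa_{\rm all}\ge\lambda$, then*
$$
\mathbf P\big(\widehat k=k^*\text{ and }\widehat\pi_{\widehat k}=\pi^*\big)\ge1-\alpha.
$$

**Proof.** We work on the event $\Omega$. Since $T=\log(\sigma_0^2r^2)$, true pairs cost less than $T$ and false pairs cost more than $T$.

If $k^*\le k<n\wedge m$, then $\widehat\pi_{k+1}$ contains a false pair. Deleting it gives $\widehat\Phi(k)<\widehat\Phi(k+1)-T$.

If $k^*\ge1$, the proof of Theorem 1 shows that $\widehat\pi_{k^*-1}$ is $\pi^*$ with one pair removed. Restoring that pair gives $\widehat\Phi(k^*)<\widehat\Phi(k^*-1)+T$.

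Therefore $\widehat k=k^*$. Finally, $\widehat\pi_{k^*}\subset\pi^*$ and both have $k^*$ pairs, so $\widehat\pi_{\widehat k}=\pi^*$. $\square$

**Remark 2.** In [3], the definition of $\widehat k$ is printed with $\sigma_0^2\log(d+\lambda^2/4)$ in place of $T$. The proof there compares increments of the normalized cost with $\log(d+\lambda^2/4)$, which is the rule used above. The two versions agree when $\sigma_0=1$.

The printed version cannot hold at all scales. Multiplying all features and noise levels by $t\to0$ leaves $\bar\kappa_{\rm all}$ unchanged and shifts every increment by $2\log t\to-\infty$, while the printed bound tends to $0$. That rule then returns $n\wedge m$ with probability tending to one, whatever the value of $k^*$.

## 5 Conclusion

With isotropic Gaussian noise of constant level in each set, both recovery guarantees for the LSL follow from one fact. Under an admissible separation, with probability at least $1-\alpha$, the true pairs are exactly those at distance less than $\sigma_0\sqrt{d+\lambda^2/4}$. Consequently, Theorem 1 holds with the same proof for any strictly increasing function of the distance in place of the logarithm, and in particular for the LSS. On the same event, if $\sigma_0$ is known, thresholding the distances returns $\pi^*$ in $O(nmd)$ operations. For the minimax lower bounds, which are not reproved here, see [2, 4].

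## References

[1] L. Birgé, An alternative point of view on Lepski's method. In: State of the Art in Probability and Statistics, IMS Lecture Notes–Monograph Series, **36** (2001), pp. 113–133.

[2] O. Collier and A.S. Dalalyan, Minimax rates in permutation estimation for feature matching. Journal of Machine Learning Research, **17** (2016), no. 6, pp. 1–31.

[3] T. Galstyan and A. Minasyan, Optimality of the least sum of logarithms in the problem of matching map recovery in the presence of noise and outliers. Armenian Journal of Mathematics, **15** (2023), no. 5, pp. 1–9.

[4] T. Galstyan, A. Minasyan and A.S. Dalalyan, Optimal detection of the feature matching map in presence of noise and outliers. Electronic Journal of Statistics, **16** (2022), no. 2, pp. 5720–5750.

[5] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, **28** (2000), no. 5, pp. 1302–1338.

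[6] A. Minasyan, T. Galstyan, S. Hunanyan and A. Dalalyan, Matching map recovery with an unknown number of outliers. Proceedings of the 26th International Conference on Artificial Intelligence and Statistics, PMLR **206** (2023). ArXiv:2210.13354.
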